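# Nearly Linear-Time Preconditioning of Additive Matérn Gaussian Processes for All Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive kernels make Gaussian processes (GPs) usable in high dimensions, because their covariance matrices can be multiplied with a vector in nearly linear time. However, training requires linear solves, whose iteration counts depend strongly on the hyperparameters. This paper constructs a preconditioner for sums of Matérn kernels on low-dimensional feature windows that has nearly linear cost and polylogarithmic condition number. The data points are independent, and their features may be dependent, with conditional densities bounded above and below. With high probability, the bound holds simultaneously for all length-scales, prior variances and noise levels, including zero noise. The windows may differ in dimension and smoothness. The key fact is that the smoother sub-kernels regularize the roughest one by a computable amount, the *implicit nugget*. We also prove that, with three or more windows, no Vecchia-type or factorized Nyström preconditioner with subpolynomially many entries per row has such a guarantee.

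**Key words.** Gaussian process, additive kernel, Matérn kernel, preconditioning, multilevel method, random design

**MSC codes.** 65F08, 65F10, 60G15, 62G08

## 1. Introduction

A *Gaussian process* (GP) treats observations $Y\in\mathbb R^n$ at points $x_1,\dots,x_n\in[0,1]^p$ as a centered normal vector with covariance $\hat K=K+\sigma_\varepsilon^2I$. In an *additive* GP, the features are grouped into disjoint *windows* $\mathcal W_1,\dots,\mathcal W_P$ of sizes $d_s\le d_{\max}$, and $K$ has one sub-kernel per window. We consider the Matérn kernels

$$\kappa_\nu(z)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}\,\mathrm e^{-u-\|z\|_2^2/(4u)}\,\mathrm du,\qquad \nu>0. \tag{1.1}$$

The Fourier transform of $\kappa_\nu$ on $\mathbb R^d$ is a multiple of $(1+\|\omega\|_2^2)^{-\nu-d/2}$, and $\kappa_{1/2}(z)=\mathrm e^{-\|z\|_2}$. Writing $x_i^s$ for the features of $x_i$ in $\mathcal W_s$, the covariance matrix is

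$$\hat K=\sum_{s=1}^P\sigma_s^2K_s(\ell_s)+\sigma_\varepsilon^2I,\qquad K_s(\ell)=\Big[\kappa_{\nu_s}\big((x_i^s-x_k^s)/\ell\big)\Big]_{i,k}. \tag{1.2}$$

The hyperparameters $\theta$ consist of $\sigma_s>0$, $\ell_s>0$ and $\sigma_\varepsilon\ge0$. They are fitted by minimizing $Y^\top\hat K^{-1}Y+\log\det\hat K$. Estimating this objective and its gradient requires linear solves with $\hat K$, and so does every prediction.

Wagner, Xu, Nestler, Xi and Stoll [20] solve these systems by the preconditioned conjugate gradient (CG) method. They apply each sub-kernel by the non-equispaced fast Fourier transform and bound the resulting error. They also observe that the iteration count varies widely with the length-scale, and they propose a factorized Nyström preconditioner, AAFN, supported by experiments. This leaves open whether the entire solve can be done in nearly linear time for every $\theta$ that an optimizer may visit.

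In this paper, we answer this question for Matérn sub-kernels on random designs. We construct a preconditioner $M$ that is applied in $n\,(p\log n)^{O(1)}$ operations and satisfies, with high probability,

$$\sup_\theta\ \operatorname{cond}(M^{-1}\hat K)\le(p\log n)^{O(1)}.$$

The supremum is unrestricted, so $\theta$ may depend on the data. Theorem 4.6 gives the precise statement, and Corollary 4.7 gives the resulting nearly linear-time solver. Theorem 5.1 shows that preconditioners of AAFN or Vecchia type have polynomially large condition numbers on the same designs.

Section 2 states the assumptions and reviews earlier work. Section 3 defines the preconditioner, and Section 4 analyzes it and extends it to overlapping windows. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Additive Gaussian Processes on Random Designs

Some assumption on the design is unavoidable when $\sigma_\varepsilon=0$. With two univariate windows, the four corners of an axis-parallel rectangle already make $K$ singular [5]. We use a version of the bounded density condition that is customary for additive models [15].

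### 2.1. Assumptions and Notation

**Assumption 2.1.** The points $x_1,\dots,x_n$ are independent. There is a $\rho\ge1$ such that each feature of each point, conditioned on the other features of that point, has a density on $[0,1]$ with values in $[1/\rho,\rho]$.

A joint density with values in $[c_1,c_2]$ satisfies this with $\rho=c_2/c_1$. By averaging and the chain rule, any $d$ features of a point, conditioned on any set of its other features, have a density in $[\rho^{-d},\rho^d]$.

We assume $n,P\ge2$, fix a failure probability $\delta\in(0,1)$, and put

$$L=4p\rho\,\delta^{-1}\log_2(2n).$$

The letters $c,C$ denote positive constants that depend only on $d_{\max}$ and on a fixed finite set containing the $\nu_s$. We write $A\lesssim A'$ if $A\le L^CA'$, using the Loewner order for symmetric operators, and $A\approx A'$ if both directions hold. **No constant depends on $\theta$.**

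Distances are measured in the maximum norm. The *$\eta$-components* of an index set in window $s$ are the connected components of the graph that joins $i$ and $k$ when $\|x_i^s-x_k^s\|_\infty\le\eta$. For a vector $v$ and an index set $\mathcal D$, we write $v(\mathcal D)=\sum_{i\in\mathcal D}v_i$. Operation counts refer to exact real arithmetic, with rounding and function evaluations at unit cost.

### 2.2. Preconditioning Additive Kernels

For a single low-dimensional kernel, the screening effect leads to sparse inverse Cholesky factors [19]. These are provably accurate for Green's functions of elliptic operators [13]. The adaptive factorized Nyström (AFN) preconditioner [22] combines such a factor with landmark points, and AAFN [20] selects the landmarks window by window. For sums of kernels, Wenger et al. [21] bound the Frobenius error of a sum of preconditioners.

For univariate windows, one backfitting sweep has nearly linear cost [7, 23]. Zou and Ding [24] show that order $n\log n$ sweeps can be necessary. Their Kernel Multigrid method needs $O(\log n)$ iterations for noisy observations, under a condition on its inducing points. Doumèche et al. [4] compute an additive estimator in $O(n\log n)$ time by truncating a Fourier basis at the statistical resolution, which does not solve systems with (1.2). For categorical features, CG on random crossed designs is analyzed in [11]. To the best of our knowledge, no published nearly linear bound for (1.2) covers multivariate windows or holds for all hyperparameters.

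Several ingredients below are classical. These are multilevel splittings [3], covariance tapering [6], approximation by a smooth part plus a local part [12], the stability of additive spline decompositions [15, 16], and coarse-space balancing [9]. The implicit nugget resembles the self-induced regularization of overparameterized regression [1]. Its proof uses the absence of cycles in a sparse random bipartite graph, as in cuckoo hashing [10]. The new steps are the choice of the nugget in Section 3.2 and the two estimates that this choice makes possible, Theorems 4.4 and 4.5.

## 3. A Multilevel Preconditioner with an Implicit Nugget

We split each sub-kernel at the scale of the point spacing and represent its coarse part by splines. The fine part of the roughest sub-kernel is kept as a block diagonal matrix. All other fine parts, together with the noise, are replaced by a multiple of the identity.

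### 3.1. Splitting the Sub-Kernels

We round each $\ell_s$ to a power of two. By Lemma 4.1(a), this changes $\hat K$ by at most a constant factor in the Loewner order. At level $j\ge0$, the cube $[0,1]^{d_s}$ is divided into $m_{s,j}=2^{jd_s}$ *cells* of side $2^{-j}$. Define

$$a_{s,j}=\sigma_s^2\min\big\{(2^j\ell_s)^{d_s},(2^j\ell_s)^{-2\nu_s}\big\},\qquad\lambda_{s,j}=a_{s,j}/m_{s,j}.$$

The number $a_{s,j}$ measures the prior variance at scale $2^{-j}$. It satisfies

$$a_{s,j}\le2^{2\nu_s}a_{s,j+1}. \tag{3.1}$$

Let $J_s$ be the least integer with $2^{J_s}\ge2\rho(6n)^{1/d_s}$, and put

$$h_s=2^{-J_s},\qquad \ell_s^\circ=\min\{\ell_s,h_s\},\qquad\tau_s=\max_{j\ge J_s}a_{s,j}=\sigma_s^2(\ell_s^\circ/\ell_s)^{2\nu_s}.$$

Then $n\le m_{s,J_s}\lesssim n$ and $J_s\lesssim1$. From (3.1) we obtain

$$a_{s,j}\le(nL)^C\tau_s\ \text{ for all } j,\qquad a_{s,j}\lesssim\tau_s\ \text{ if } m_{s,j}\gtrsim n. \tag{3.2}$$

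Fix an integer $r\ge\max_s(\nu_s+d_s/2)$ with $r\le C$. Let $V_{s,j}\subset L_2([0,1]^{d_s})$ be the space of $C^{r-1}$ tensor product splines of coordinate degree $r$ on the cells of level $j$. Let $\Delta_{s,j}$ be the orthogonal projection onto $V_{s,j}\ominus V_{s,j-1}$, and set

$$\mathcal V_s=V_{s,J_s}\ominus V_{s,0},\qquad\Lambda_s=\sum_{j=1}^{J_s}\lambda_{s,j}\Delta_{s,j},\qquad E_sf=\big(f(x_i^s)\big)_{i=1}^n.$$

We write $E_s^*$ for the adjoint of $E_s:\mathcal V_s\to\mathbb R^n$. On $\mathcal V=\bigoplus_s\mathcal V_s$, we put $\Lambda=\bigoplus_s\Lambda_s$ and $Ef=\sum_sE_sf_s$. The subspace $\mathcal V(m)$ consists of the levels with $m_{s,j}\le m$. Finally, the $O(P)$ columns of the matrix $U$ form a basis of $\sum_sE_sV_{s,0}$.

### 3.2. Choice of the Nugget

Number the windows so that $\tau_1=\max_s\tau_s$. The *clusters* of window $s$ are the $h_s$-components of $\{1,\dots,n\}$ in that window. Let $q$ be the largest power of two not exceeding $(nL)^{-2}$, and put $\ell'=\max\{q,\ell_1^\circ\}\le h_1$. Let $B$ be the block diagonal part of $\tau_1K_1(\ell')$ with respect to the clusters of window $1$. Define

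$$N(t)=t\operatorname{tr}(B+tI)^{-1},\qquad a(m)=\max\{a_{s,j}:\ s\ge2,\ j\ge1,\ m_{s,j}\ge m\}.$$

The number $N(t)\le n$ is a soft count of the eigenvalues of $B$ below $t$. The number $a(m)$ is the largest variance that another window has at a level with at least $m$ cells.

The *implicit nugget* balances these two quantities. Start from $t=\max\{\sigma_\varepsilon^2,a(n)\}$, and double $t$ until $t\ge a(N(t))$. By (3.2), this takes $O(\log(nL))$ steps. From now on, $t$ is the final value and $N=N(t)$. For $s\ge2$ and $j\ge1$, we have

$$t\ge\sigma_\varepsilon^2,\qquad t\ge\tau_s,\qquad t\ge a_{s,j}\ \text{ if } m_{s,j}\ge N. \tag{3.3}$$

Moreover,

$$t=\sigma_\varepsilon^2,\quad\text{or there are } s\ge2,\ j\ge1 \text{ with } a_{s,j}\ge t/2 \text{ and } m_{s,j}\ge N/2. \tag{3.4}$$

Indeed, if no doubling occurs, then (3.4) follows from $N\le n$. Otherwise it follows from $t/2<a(N(t/2))$ and $N(t/2)\ge N/2$.

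### 3.3. Applying the Preconditioner

Our model of $\hat K$ is $M_0=B+tI+E\Lambda E^*$. With $R=(B+tI)^{-1}$, the Woodbury formula gives

$$M_0^{-1}=R-RES^{-1}E^*R,\qquad S=\Lambda^{-1}+E^*RE.$$

The Schur complement $S$ couples all windows. We compare it with the operator

$$T=\bigoplus_s\big(\Lambda_s^{-1}+\mu_sI\big),\qquad\mu_1=\frac n{\tau_1+t},\qquad\mu_s=\frac Nt\quad(s\ge2),$$

which is a scalar on each level of each window. Theorem 4.5 gives $T/\gamma\preceq S\preceq\gamma T$ with $\gamma=L^C$. For $k_0=\lceil C\gamma^2\log(nL)\rceil$, we set

$$X=\sum_{k=0}^{k_0-1}\big(I-(\gamma T)^{-1}S\big)^k(\gamma T)^{-1},\qquad H=R-REXE^*R.$$

The polynomials $V_{s,0}$ can have arbitrarily large variance relative to the other levels, so we treat them separately. With $Z=HU$, the preconditioner is

$$M^{-1}=H-Z(U^\top Z)^{-1}Z^\top+Z(Z^\top\hat KZ)^{-1}Z^\top. \tag{3.5}$$

## 4. Condition Number Analysis

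The nugget must meet two opposing requirements. It must be small enough that $tI\lesssim\hat K$, and large enough that $S\approx T$. In this section, we show that (3.4) gives the first property and (3.3) gives the second.

### 4.1. Estimates for a Single Sub-Kernel

The next two lemmas concern one window and arbitrary distinct points in the unit cube. We omit the index $s$.

**Lemma 4.1.**

(a) For $0<\eta\le\ell$, we have $(\eta/\ell)^{2\nu}K(\eta)\preceq K(\ell)\preceq(\ell/\eta)^dK(\eta)$. In particular, $a_jK(2^{-j})\preceq\sigma^2K(\ell)$ for all $j$.

(b) If the points are partitioned into groups at mutual distance greater than $\ell$, then $K(\ell)$ lies between $c$ and $C$ times its block diagonal part.

(c) Let $\mathcal D$ range over nonempty index sets at mutual distance greater than $2\ell$. There are vectors $\chi_{\mathcal D}\in[0,1]^n$, equal to $1$ on $\mathcal D$ and to $0$ at distance greater than $\ell$ from $\mathcal D$, such that

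$$v^\top K(\ell)v\ge c\sum_{\mathcal D}\frac{\langle v,\chi_{\mathcal D}\rangle^2}{|\mathcal D|}\qquad\text{for all } v\in\mathbb R^n.$$

*Proof.* See Appendix A. ∎

**Lemma 4.2.** Let $F=\tau K(\ell^\circ)+E\Lambda E^*$.

(a) We have $F\lesssim\sigma^2K(\ell)$. If $v\perp EV_0$, then $\sigma^2v^\top K(\ell)v\lesssim v^\top Fv$.

(b) Suppose that each cell of level $J$ contains at most $L$ points. Then, for $f\in V_J$ and $0<\eta\le h$,

$$\|Ef\|^2\lesssim n\|f\|^2,\qquad(Ef)^\top K(\eta)^{-1}(Ef)\lesssim n\|f\|^2.$$

*Proof.* See Appendix B. ∎

### 4.2. Properties of the Random Design

We now define one event that serves for all hyperparameters. A *ranking* is specified by a window $s$ and a power of two $\ell'\in[q,h_s]$. It orders the clusters $\mathcal C$ of window $s$ by the smallest eigenvalue of their block of $K_s(\ell')$, in increasing order. Let $u_{\mathcal C}$ be a corresponding unit eigenvector, extended by zero, and let $\mathcal A_k$ be the union of the first $k$ clusters. Ties are broken by a fixed rule, so these objects depend only on the features in window $s$. There are $\lesssim1$ rankings.

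For another window $s'$, let $\mathcal G(k,s',\eta)$ be the following bipartite multigraph. Its vertices are the first $k$ clusters and the $\eta$-components of $\mathcal A_k$ in window $s'$. Each $i\in\mathcal A_k$ is an edge joining its cluster to its component.

**Lemma 4.3.** There is a $\Theta=L^C$ such that the following statements hold with probability at least $1-\delta$.

(i) Every cluster has at most $L$ points, and any two points differ by more than $q$ in every feature.

(ii) $\|Ef\|^2\gtrsim n\|f\|^2$ for all $f\in\mathcal V(n/\Theta)$.

Moreover, for every ranking of a window $s$, every $k$ up to the number of its clusters, and every $s'\ne s$:

(iii) Each cell of level $j$ in window $s'$ contains $\lesssim1+k/m_{s',j}$ points of $\mathcal A_k$.

(iv) $\sum_{\mathcal C\subset\mathcal A_k}\langle u_{\mathcal C},Ef\rangle^2\gtrsim k\|f\|^2$ for all $f\in\mathcal V(k/\Theta)$ with $f_s=0$.

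(v) If $\eta^{d_{s'}}\le1/(\Theta k)$, then $\mathcal G(k,s',\eta)$ is a forest whose trees have at most $L^2$ edges.

*Proof.* See Appendix C. ∎

In the rest of Sections 4.2–4.4, we work on this event and let $\theta$ be arbitrary. Statement (i) and Lemma 4.1(b) give

$$B\approx\tau_1K_1(\ell')\approx\tau_1K_1(\ell_1^\circ)\lesssim\hat K,\qquad B\preceq L\tau_1I,\qquad K_s(\ell_s^\circ)\lesssim I. \tag{4.1}$$

If $\ell_1^\circ<q$, the second equivalence holds because both matrices are equivalent to $\tau_1I$. The points in a cell of level $J_s$ lie in one cluster, so Lemma 4.2(b) applies to every window.

For a cluster $\mathcal C$ of window $1$ with block $B_{\mathcal C}$, define

$$w_{\mathcal C}=\frac t{t+\lambda_{\min}(B_{\mathcal C})},\qquad w_i=w_{\mathcal C}\quad(i\in\mathcal C),\qquad\bar N=\sum_{\mathcal C}w_{\mathcal C}.$$

Then $\bar N\le N\le L\bar N$, and

$$\sum_{\mathcal C}w_{\mathcal C}u_{\mathcal C}u_{\mathcal C}^\top\preceq tR\preceq\operatorname{diag}(w_i).$$

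For $z\in(0,1)$, the clusters with $w_{\mathcal C}>z$ are the first $k(z)$ clusters of a ranking, and $\int_0^1k(z)\,\mathrm dz=\bar N$. Integrating (iii) over $z$ gives, for each cell $Q$ of level $j$ in a window $s\ge2$,

$$\sum_{i:\,x_i^s\in Q}w_i\lesssim1+N/m_{s,j}. \tag{4.2}$$

The values of $z$ with $k(z)\ge\bar N/2$ contribute at least $\bar N/2$ to the integral of $k(z)$. Integrating (iv) over these values, and writing $\|y\|_R^2=y^\top Ry$, gives

$$\|Ef\|_R^2\gtrsim\frac Nt\|f\|^2\qquad\text{for } f\in\mathcal V\big(\bar N/(2\Theta)\big) \text{ with } f_1=0. \tag{4.3}$$

### 4.3. The Implicit Nugget and the Schur Complement

The first theorem shows that the other windows lift all small eigenvalues of the roughest sub-kernel to the level $t$.

**Theorem 4.4 (Implicit Nugget).** We have $tI\lesssim\hat K$.

*Proof.* If $t=\sigma_\varepsilon^2$, there is nothing to prove. Otherwise, let $(s,j)$ be as in (3.4).

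We first note that $t\lesssim\tau_1$. Indeed, if $t\ge\tau_1$, then $B\preceq LtI$, so $m_{s,j}\ge N/2\gtrsim n$. Then (3.2) gives $t\le2a_{s,j}\lesssim\tau_s\le\tau_1$.

Fix $v\in\mathbb R^n$ and put $\mathcal E=v^\top\hat Kv$. Let $\mathcal A=\mathcal A_k$ be the union of the clusters with $w_{\mathcal C}>1/2$. Their number satisfies $k\le2N\le4m_{s,j}$. Every other cluster has $t/w_{\mathcal C}\le2\lambda_{\min}(B_{\mathcal C})$, so (4.1) yields

$$t\sum_{i\notin\mathcal A}\frac{v_i^2}{w_i}\le2v^\top Bv\lesssim\mathcal E. \tag{4.4}$$

Since $w_i\le1$, it remains to bound $v$ on $\mathcal A$, and we may assume $k\ge1$. Apply Lemma 4.1(c) to each block of $B$, with the whole cluster as the only set $\mathcal D$. Together with $t\lesssim\tau_1$, this gives

$$t\sum_{\mathcal C}v(\mathcal C)^2\lesssim v^\top Bv\lesssim\mathcal E. \tag{4.5}$$

Let $j'\ge j$ be the least level for which $\eta=2^{1-j'}$ satisfies $\eta^{d_s}\le1/(\Theta k)$. Since $k\le4m_{s,j}$, we have $2^{j'-j}\lesssim1$. Thus $a_{s,j'}\gtrsim t$ by (3.1). Let $\mathcal D$ range over the $\eta$-components of $\mathcal A$ in window $s$. By (v), each has at most $L^2$ points. Lemma 4.1(a) and (c) now give

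$$t\sum_{\mathcal D}\langle v,\chi_{\mathcal D}\rangle^2\lesssim a_{s,j'}\,v^\top K_s(2^{-j'})v\lesssim\mathcal E.$$

The vectors $\chi_{\mathcal D}$ have disjoint supports, and the support of $\chi_{\mathcal D}$ meets $\mathcal A$ exactly in $\mathcal D$. Each support is covered by $\lesssim1$ cells of level $j'$. Since $m_{s,j'}\ge N/2$, its total weight $\sum w_i$ is $\lesssim1$ by (4.2). Hence the Cauchy–Schwarz inequality gives

$$\big(\langle v,\chi_{\mathcal D}\rangle-v(\mathcal D)\big)^2\lesssim\sum_{i\in\operatorname{supp}\chi_{\mathcal D}\setminus\mathcal A}\frac{v_i^2}{w_i}.$$

Summing over $\mathcal D$ and using (4.4), we obtain

$$t\sum_{\mathcal D}v(\mathcal D)^2\lesssim\mathcal E. \tag{4.6}$$

Finally, $\mathcal G(k,s,\eta)$ is a forest. Delete an edge $i$ from its tree, and consider the part that contains the cluster of $i$. Summing over the vertices of this part gives

$$v_i=\sum v(\mathcal C)-\sum v(\mathcal D),$$

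because every other edge of the part occurs once with each sign. Each tree has at most $L^2$ edges, so

$$\sum_{i\in\mathcal A}v_i^2\le L^4\Big(\sum_{\mathcal C}v(\mathcal C)^2+\sum_{\mathcal D}v(\mathcal D)^2\Big).$$

Combining this with (4.4)–(4.6) proves $t\|v\|^2\lesssim\mathcal E$. ∎

For example, let all windows share $d$ and $\nu$, and let $\sigma_s=\ell_s=1$. Then Theorem 4.4 gives $\lambda_{\min}(K)\gtrsim n^{-2\nu/d}$, which is sharp by (5.2) below. This is the order for a single kernel on a regular grid, although every window contains pairs of points far closer than the grid spacing.

**Theorem 4.5 (Decoupling of the Schur Complement).** We have $S\approx T$.

*Proof.* We begin with the upper bound. Since $R\preceq I/t$ and $R\preceq B^{-1}$, Lemma 4.2(b) and (4.1) give

$$\|E_1f_1\|_R^2\lesssim\mu_1\|f_1\|^2\qquad\text{for } f_1\in\mathcal V_1. \tag{4.7}$$

Next, let $s\ge2$ and $g\in\operatorname{ran}\Delta_{s,j}$. On each cell $Q$ of level $j$, the function $g$ is a polynomial of bounded degree, so $\sup_Qg^2\le Cm_{s,j}\int_Qg^2$. By (4.2),

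$$\|E_sg\|_R^2\le\frac1t\sum_iw_i\,g(x_i^s)^2\lesssim\frac{m_{s,j}+N}t\|g\|^2\le\big(\lambda_{s,j}^{-1}+2\mu_s\big)\|g\|^2.$$

The last step uses (3.3) when $m_{s,j}\ge N$. There are $\lesssim1$ pairs $(s,j)$, so $S\lesssim T$ by the Cauchy–Schwarz inequality.

For the lower bound, fix $f\in\mathcal V$ and put

$$\mathcal E=\langle f,Sf\rangle=\langle f,\Lambda^{-1}f\rangle+\|Ef\|_R^2.$$

We must show $\sum_s\mu_s\|f_s\|^2\lesssim\mathcal E$. Write $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ is the projection onto $\mathcal V(n/\Theta)$. On the levels of $f^{\rm hi}$, (3.2) gives $\lambda_{s,j}\lesssim\tau_1/n$. Therefore $n\|f^{\rm hi}\|^2\lesssim\tau_1\mathcal E$. By (ii), Lemma 4.2(b) and $R\gtrsim I/(\tau_1+t)$,

$$n\|f^{\rm lo}\|^2\lesssim\|Ef\|^2+\|Ef^{\rm hi}\|^2\lesssim(\tau_1+t)\,\mathcal E.$$

This proves $\mu_1\|f_1\|^2\lesssim\mathcal E$. By (4.7), the remainder $g=f-f_1$ thus satisfies $\|Eg\|_R^2\lesssim\mathcal E$.

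Now write $g=g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ is the projection onto $\mathcal V(\bar N/(2\Theta))$. On the levels of $g^{\rm hi}$, we have $m_{s,j}\gtrsim N$. By (3.1) and (3.3), this implies $a_{s,j}\lesssim t$, and hence $N/t\lesssim\lambda_{s,j}^{-1}$. Thus $\langle g^{\rm hi},Tg^{\rm hi}\rangle\lesssim\mathcal E$. The upper bound then gives $\|Eg^{\rm hi}\|_R^2\lesssim\mathcal E$. Finally, (4.3) yields

$$\frac Nt\|g^{\rm lo}\|^2\lesssim\|Eg\|_R^2+\|Eg^{\rm hi}\|_R^2\lesssim\mathcal E.$$

Adding the bounds for $f_1$, $g^{\rm hi}$ and $g^{\rm lo}$ completes the proof. ∎

### 4.4. Total Condition Number and Cost

We can now prove the main result.

**Theorem 4.6 (Uniform Preconditioning of Additive Matérn Kernels).** Under Assumption 2.1, the following holds with probability at least $1-\delta$, simultaneously for all $\sigma_s>0$, $\ell_s>0$ and $\sigma_\varepsilon\ge0$. The matrix $M$ in (3.5) is symmetric positive definite, and

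$$L^{-C}M\preceq\hat K\preceq L^CM.$$

Its construction takes $nL^C$ operations and $O(P)$ products with $\hat K$. Each application of $M^{-1}$ takes $nL^C$ operations.

*Proof.* Lemma 4.2(a), (4.1), (3.3) and Theorem 4.4 give

$$M_0\lesssim\hat K,\qquad v^\top\hat Kv\lesssim v^\top M_0v\quad\text{if } U^\top v=0. \tag{4.8}$$

These bounds also hold for the unrounded length-scales.

By Theorem 4.5, the eigenvalues of $(\gamma T)^{-1}S$ lie in $[\gamma^{-2},1]$. Hence $(1-\zeta)S^{-1}\preceq X\preceq S^{-1}$ with $\zeta=\mathrm e^{-k_0/\gamma^2}$, and

$$M_0^{-1}\preceq H\preceq M_0^{-1}+\zeta R.$$

Since $\mu_s\le n/\tau_s$ for all $s$, (3.2) gives $E^*RE\preceq\gamma T\preceq(nL)^C\Lambda^{-1}$. Equivalently, $E\Lambda E^*\preceq(nL)^CR^{-1}$, so $R\preceq(nL)^CM_0^{-1}$. With a large enough constant in $k_0$, we obtain $M_0^{-1}\preceq H\preceq2M_0^{-1}$. Thus (4.8) holds with $H^{-1}$ in place of $M_0$.

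Every vector can be written uniquely as $v=v_0+z$ with $U^\top v_0=0$ and $z\in\operatorname{ran}Z$. This decomposition is $H^{-1}$-orthogonal, and (3.5) is the inverse of the matrix defined by

$$v^\top Mv=v_0^\top H^{-1}v_0+z^\top\hat Kz.$$

By (4.8), $v^\top\hat Kv\le2v_0^\top\hat Kv_0+2z^\top\hat Kz\lesssim v^\top Mv$. Conversely,

$$v_0^\top\hat Kv_0\lesssim v_0^\top H^{-1}v_0\le v^\top H^{-1}v\lesssim v^\top\hat Kv,$$

and so $z^\top\hat Kz\le2v^\top\hat Kv+2v_0^\top\hat Kv_0\lesssim v^\top\hat Kv$. This proves $M\approx\hat K$.

It remains to count operations. The clusters are found by sorting the points into cells and comparing neighboring cells. The blocks of $B$ have order at most $L$, so computing $N(t)$ and $R$ costs $\lesssim n$.

We store elements of $\mathcal V_s$ by their $\lesssim n$ B-spline coefficients. Evaluation at the points and refinement between levels are sparse maps. The Gram matrix of each level is a Kronecker product of banded matrices, so systems with it are solved in linear time. Therefore $E$, $E^*$ and each $\Delta_{s,j}$ cost $\lesssim n$, and so do $S$ and $T^{-1}$. The claim follows because $k_0\lesssim1$ and $U$ has $O(P)$ columns. ∎

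Combining the theorem with standard fast summation gives a complete solver.

**Corollary 4.7.** On the same event, let $\theta$ and $Y$ be arbitrary, let $\epsilon\in(0,1/2)$, and put $\ell_*=\max\{1,\ell_1,\dots,\ell_P\}$. A vector $\tilde y$ with

$$\|\tilde y-\hat K^{-1}Y\|_{\hat K}\le\epsilon\,\|\hat K^{-1}Y\|_{\hat K}$$

can be computed in $nL^C\log^C(2\ell_*/\epsilon)$ operations.

*Proof.* By (i) and Lemma 4.1(a) and (b), we have $K_s(\ell_s)\succeq(nL\ell_*)^{-C}I$. Symmetric approximations of these matrices with entrywise error $\epsilon'=\epsilon(nL\ell_*)^{-C'}$ therefore give a matrix $\tilde K$ between $(1-\epsilon/8)\hat K$ and $(1+\epsilon/8)\hat K$. We use $\tilde K$ both in (3.5) and in CG. Then $\lesssim\log(1/\epsilon)$ iterations suffice.

To build the approximations, put $\beta_0=\log(1/\epsilon')$ and substitute $u=\mathrm e^y$ in (1.1). On the strip $|\operatorname{Im}y|\le\pi/3$, the integrand is bounded by $\exp(\nu\operatorname{Re}y-\mathrm e^{\operatorname{Re}y}/2)$, uniformly in $z$. The trapezoidal rule with step $\varsigma$ thus has error $O(\mathrm e^{-c/\varsigma})$ [17, Theorem 5.1]. Taking $\varsigma=c/\beta_0$ and truncating to $|y|\le C\beta_0$ leaves $O(\beta_0^2)$ Gaussians, with positive weights of bounded sum.

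Each Gaussian is applied as in the fast Gauss transform [8]. We sort the points into boxes whose side is its width and discard pairs of boxes more than $C\sqrt{\beta_0}$ widths apart. On the other pairs, we use Chebyshev interpolation of degree $C\beta_0$ in both arguments. This is symmetric, has the required accuracy, and costs $n\beta_0^C$ operations. ∎

The matrix $\hat K+uI$ belongs to the same model with a larger noise level. Hence the corollary also covers the shifted systems that arise in rational approximations of $\log\hat K$ and $\hat K^{1/2}$.

### 4.5. Generalization to Overlapping Windows

Functional ANOVA models use windows that overlap. The method extends to them under a condition that lets us drop the block $B$.

**Theorem 4.8 (Overlapping Windows).** Let the windows be distinct but possibly overlapping, and let $\mathcal W_1\cap\mathcal W_2=\emptyset$. With probability at least $1-2\delta$, a preconditioner with the properties in Theorem 4.6 exists simultaneously for all $\theta$ such that

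$$\max_s\tau_s\le t:=\max\{\sigma_\varepsilon^2,\min(\tau_1,\tau_2)\}.$$

*Proof.* Theorem 4.4, applied to windows $1$ and $2$ and the noise, gives $tI\lesssim\hat K$. The proof of (i) does not use disjointness, so we may assume (i) for all windows. Then (4.8) holds for $M_0=tI+\sum_sE_s\Lambda_sE_s^*$.

We next merge the components that several windows share. Let $\dot V_j$ be the space of univariate splines of level $j$ with mean zero. For a nonempty set $u$ of features, put $\mathcal Z_{u,j}=\dot V_j^{\otimes u}\ominus\dot V_{j-1}^{\otimes u}$. These spaces are mutually orthogonal, and $\operatorname{ran}\Delta_{s,j}=\bigoplus_{\emptyset\ne u\subset\mathcal W_s}\mathcal Z_{u,j}$. Redefine $\mathcal V$ as the sum of the spaces $\mathcal Z_{u,j}$ that occur, and let $\Lambda$ act on $\mathcal Z_{u,j}$ by

$$\lambda_{u,j}=\sum_{s:\ u\subset\mathcal W_s,\ j\le J_s}\lambda_{s,j}.$$

Then $M_0=tI+E\Lambda E^*$. We claim that $S=\Lambda^{-1}+E^*E/t$ is equivalent to $T=\Lambda^{-1}+(n/t)I$. The upper bound follows from Lemma 4.2(b).

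For the lower bound, write $f=\sum_uf_u$ and take a set $u$ of the largest size that occurs. When the features outside $u$ are fixed, every other component is independent of some variable in $u$, and is therefore orthogonal to $f_u$. Hence $\mathbb Ef(x_i)^2\ge\rho^{-|u|}\|f_u\|^2$. Removing all components of this size thus increases $\mathbb Ef(x_i)^2$ by a factor of at most $L^C$. After at most $d_{\max}$ rounds, we obtain $\|f\|^2\lesssim\mathbb Ef(x_i)^2$.

The proof of (ii) now gives $\|Ef\|^2\gtrsim n\|f\|^2$ on the sum of the spaces with $2^{j|u|}\le n/\Theta$. On the other spaces, $\lambda_{u,j}\lesssim t/n$ by (3.2). Splitting $f=f^{\rm lo}+f^{\rm hi}$ as in Theorem 4.5 proves the claim. The proof of Theorem 4.6 then applies with $B=0$. ∎

If all windows share $\nu$, $\sigma$ and $\ell$, as in [20], then $\tau_s$ is a nondecreasing function of $d_s$. The condition then holds for *every* $\theta$ as soon as two windows of maximal size are disjoint. This includes the model with all interactions of order at most $d_{\max}$, provided $p\ge2d_{\max}$.

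## 5. A Lower Bound for Sparse Inverse Factors

We call a preconditioner *$b$-sparse* if $M^{-1}=G^\top G$, where each row of $G$ has at most $b$ nonzero entries. The ordering, the sparsity pattern and the values may depend arbitrarily on the data. A Vecchia approximation with $b-1$ neighbors is $b$-sparse. AFN and AAFN have the inverse factor

$$G=\begin{bmatrix}L_{11}^{-1}&0\\-G_{22}\hat K_{21}\hat K_{11}^{-1}&G_{22}\end{bmatrix},$$

where $L_{11}$ is the Cholesky factor of the landmark block $\hat K_{11}$ [22]. With $k$ landmarks and $w$ entries per row of $G_{22}$, they are $(k+w)$-sparse.

**Theorem 5.1 (Failure of Screening for Additive Kernels).** Let Assumption 2.1 hold for $P\ge3$ disjoint windows with common $d$ and $\nu$, and let $\sigma_s=\ell_s=1$. Put $\alpha=2\nu/d$ and fix $b\ge1$. With probability at least $1-2\delta$, for all $\sigma_\varepsilon\in[0,1]$, every $b$-sparse preconditioner satisfies

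$$\operatorname{cond}(M^{-1}\hat K)\gtrsim b^{-C}\Big(\frac m{n^{2/P}}\Big)^\alpha,\qquad m=\min\big\{n,\ (n/\sigma_\varepsilon^2)^{1/(1+\alpha)}\big\}.$$

*Proof.* We first bound $K$ from below on sparse vectors. Choose $\eta$ such that

$$\xi:=(2\rho\eta)^d=\frac{(\delta/(2n))^{2/P}}{Pb^2}.$$

For an index set $\mathcal I$ of size $k\le b$, let $c(\mathcal I)$ be the number of its $\eta$-components, summed over all windows. If $c(\mathcal I)\le Pk/2$, then spanning forests of these components contain $y=\lceil Pk/2\rceil$ edges in total. There are at most $(Pb^2)^y$ choices of these edges. Each choice occurs with probability at most $\xi^y$, as one sees by integrating out one leaf at a time. Since

$$\sum_{k\ge1}n^k(Pb^2\xi)^{Pk/2}\le\delta,$$

we may assume that $2c(\mathcal I)\ge P|\mathcal I|+1$ whenever $1\le|\mathcal I|\le b$.

We now use the expander argument of [2]. Let $g$ have support $\{i_1,\dots,i_k\}$, where $k\le b$ and $|g_{i_1}|\ge\dots\ge|g_{i_k}|$. Let $\mathcal D$ range over the $(\eta/b)$-components of the support in all windows, and let $c_l$ be the number of those whose first element is $i_l$. Each $\mathcal D$ has diameter at most $\eta$, so $c_1+\dots+c_l\ge c(\{i_1,\dots,i_l\})$. Thus all partial sums of $2c_l-P$ are at least $1$. The triangle inequality and summation by parts give

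$$\sum_{\mathcal D}|g(\mathcal D)|\ge\sum_{l=1}^k(2c_l-P)|g_{i_l}|\ge|g_{i_1}|.$$

Hence $\sum_{\mathcal D}g(\mathcal D)^2\ge\|g\|^2/(Pb^2)$. Lemma 4.1(a) and (c), at the scale $\eta/(2b)$, now yield

$$g^\top Kg\ge\gamma_b\|g\|^2,\qquad\gamma_b\gtrsim b^{-C}n^{-2\alpha/P}. \tag{5.1}$$

Next, we bound the eigenvalues of $K$ on the event of Lemma 4.3. The vectors orthogonal to all spaces $E_sV_{s,j}$ form a subspace of codimension at most $CP2^{jd}$. On this subspace, for $0\le j\le J_s$, Lemma 4.2 and (4.1) give $v^\top Kv\lesssim n2^{-jd(1+\alpha)}\|v\|^2$. Since also $\|K\|\le Pn$, the $k$th largest eigenvalue satisfies

$$\lambda_k(K)\lesssim nk^{-1-\alpha},\qquad1\le k\le n. \tag{5.2}$$

It follows that $\operatorname{tr}(K\hat K^{-1})\lesssim m$ and $\operatorname{tr}\hat K^{-1}\gtrsim n/(n^{-\alpha}+\sigma_\varepsilon^2)\gtrsim m^{1+\alpha}$.

Finally, scale $M$ so that $\hat K^{-1}/\operatorname{cond}(M^{-1}\hat K)\preceq M^{-1}\preceq\hat K^{-1}$. Applying (5.1) to each row of $G$ gives

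$$\frac{\gamma_b\operatorname{tr}\hat K^{-1}}{\operatorname{cond}(M^{-1}\hat K)}\le\gamma_b\|G\|_F^2\le\operatorname{tr}(GKG^\top)\le\operatorname{tr}(K\hat K^{-1}).$$

Therefore $\operatorname{cond}(M^{-1}\hat K)\gtrsim\gamma_bm^\alpha$. ∎

Let $p,\rho,\delta$ be fixed and $b=n^{o(1)}$. Without noise, the lower bound is $n^{\alpha(1-2/P)-o(1)}$, which grows polynomially for every $P\ge3$. At a fixed positive noise level, it grows polynomially when $P>2+2\alpha$. For the trivariate Matérn$(\frac12)$ windows analyzed in [20], we have $\alpha=1/3$, so three windows suffice in both cases.

## 6. Conclusion

We showed that linear systems with additive Matérn covariance matrices on random designs can be solved in nearly linear time. A single event controls the condition number for all hyperparameters, including noiseless interpolation, and the number of features enters only polynomially. For three or more windows, sparse inverse factors cannot give such a guarantee.

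The results have limits. The exponents of $L$ were not optimized, rounding errors were not analyzed, and no numerical experiments were performed. The sampling error of stochastic log-determinant estimators is not addressed. The proofs use the lower bound on the density and the polynomial decay (3.1), so discrete features and the Gaussian kernel are not covered. Overlapping windows with unrestricted hyperparameters also remain open.

## Appendix A. Proof of Lemma 4.1

Put $\beta=\nu+d/2$. Up to a constant factor, the spectral density of $\kappa_\nu(\cdot/\ell)$ is

$$\ell^d(1+\ell^2\|\omega\|_2^2)^{-\beta}=\ell^{-2\nu}(\ell^{-2}+\|\omega\|_2^2)^{-\beta}.$$

Pointwise inequalities between spectral densities carry over to kernel matrices. The two expressions above thus give the two inequalities in (a).

For (b), let $\phi\ge0$ be smooth and even, with integral $1$ and support in $[-\frac12,\frac12]^d$. The tapered kernel $\psi=\kappa_\nu\cdot(\phi*\phi)$ is supported in $[-1,1]^d$, and $\hat\psi$ is a multiple of $\hat\kappa_\nu*\hat\phi^2$. The ratio $\hat\kappa_\nu(\omega-\omega')/\hat\kappa_\nu(\omega)$ and its reciprocal are at most $(2+2\|\omega'\|_2^2)^\beta$. Since $\hat\phi^2\ge0$ decays rapidly, we get $c\hat\kappa_\nu\le\hat\psi\le C\hat\kappa_\nu$. The kernel matrices of $\kappa_\nu(\cdot/\ell)$ and $\psi(\cdot/\ell)$ are therefore equivalent, both on the whole point set and on each group. The latter matrix is block diagonal, which proves (b).

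For (c), let $\|\cdot\|_\ell$ be the reproducing kernel norm of $\kappa_\nu(\cdot/\ell)$ on $\mathbb R^d$. Then

$$\|f\|_\ell=c\,\|f(\ell\,\cdot)\|_{H^\beta}\le C\|f(\ell\,\cdot)\|_{H^r},\qquad v^\top K(\ell)v=\sup_{f\ne0}\frac{\langle v,Ef\rangle^2}{\|f\|_\ell^2}. \tag{A.1}$$

Let $\varphi_{\mathcal D}$ be the indicator of the $(\ell/2)$-neighborhood of $\mathcal D$, convolved with $\ell^{-d}\phi(\cdot/\ell)$. It equals $1$ on $\mathcal D$ and vanishes outside the $\ell$-neighborhood. Its derivatives of order $k\le r$ are bounded by $C\ell^{-k}$. The supports are disjoint and have volume at most $|\mathcal D|(2\ell)^d$, so

$$\Big\|\sum_{\mathcal D}y_{\mathcal D}\varphi_{\mathcal D}\Big\|_\ell^2\le C\sum_{\mathcal D}y_{\mathcal D}^2|\mathcal D|.$$

Put $\chi_{\mathcal D}=E\varphi_{\mathcal D}$ and $y_{\mathcal D}=\langle v,\chi_{\mathcal D}\rangle/|\mathcal D|$. Inserting this function in (A.1) proves (c).

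## Appendix B. Proof of Lemma 4.2

We use two standard facts about tensor product splines [14].

1. Every $g\in V_j$ extends to $\mathbb R^d$ as a combination $\tilde g$ of the B-splines that do not vanish on the cube. Its coefficients satisfy $\sum_kc_k^2\le Cm_j\|g\|^2$, because the B-splines form a polynomial basis on each cell.
2. For every $\Phi\in H^r(\mathbb R^d)$, there is a spline $g$ of degree $r$ on the integer grid with $\|\Phi-g\|_{H^r}\le C|\Phi|_{H^r}$. Here $|\cdot|_{H^r}$ is the seminorm of the derivatives of order $r$. This is the usual error bound for local quasi-interpolation.

The first fact gives $\|\tilde g\|_{2^{-j}}^2\le Cm_j\|g\|^2$. By (A.1) and Lemma 4.1(a),

$$\lambda_jE\Delta_jE^*\preceq Ca_jK(2^{-j})\preceq C\sigma^2K(\ell).$$

Also $\tau K(\ell^\circ)\preceq\sigma^2K(\ell)$. Summing these bounds proves the first claim in (a).

The second claim is trivial for $\ell\le h$, so let $\ell>h$ and, by scaling, $\sigma=1$. Take $f$ with $\|f\|_\ell=1$. For $j\ge0$, the function $\Phi=f(2^{-j}\cdot)$ satisfies

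$$\int\|\omega\|_2^{2\beta}|\hat\Phi(\omega)|^2\,\mathrm d\omega\le C(2^j\ell)^{-2\nu}.$$

Split $\Phi$ at the frequency $\|\omega\|_2=1$. Up to a constant, this integral bounds the squared $H^\beta$ norm of the high-frequency part and the squared $H^r$ seminorm of the low-frequency part. Applying the second fact to the latter gives a spline $g_j$ of level $j$ with

$$\|f-g_j\|_{2^{-j}}^2\le C(2^j\ell)^{-2\nu},\qquad\|f-g_j\|_{L_2}^2\le C(2^j\ell)^{-2\nu}/m_j.$$

Since $\|f\|_{L_2}^2\le C\ell^d$ and $h<\ell$, we also have $\|g_J\|^2\le C\ell^d$. Thus, for $1\le j\le J$,

$$\|\Delta_jg_J\|^2\le\min\{\|g_J\|^2,\|g_J-g_{j-1}\|^2\}\le C\lambda_j.$$

If $v\perp EV_0$, it follows that

$$|\langle v,Ef\rangle|\le|\langle v,E(f-g_J)\rangle|+\sum_{j=1}^J|\langle E^*v,\Delta_jg_J\rangle|\le C\big(\tau\,v^\top K(h)v\big)^{1/2}+C\sum_{j=1}^J\lambda_j^{1/2}\|\Delta_jE^*v\|.$$

The square of the right-hand side is at most $C(J+1)\,v^\top Fv$. By (A.1), this proves (a).

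The first bound in (b) follows from $\sup_Qf^2\le Cm_J\int_Qf^2$ on each cell $Q$ of level $J$. For the second, let $\varphi$ be the cutoff from Appendix A for the set of all points, at the scale $\eta\le h$. Then $\varphi\tilde f$ interpolates $Ef$. On the $\eta$-neighborhood of $x_i$, its derivatives of order $k\le r$ are at most $C\eta^{-k}$ times the largest of the boundedly many B-spline coefficients active there. Each coefficient is active for at most $CL$ points. By (A.1),

$$(Ef)^\top K(\eta)^{-1}(Ef)\le\|\varphi\tilde f\|_\eta^2\le CL\sum_kc_k^2\lesssim n\|f\|^2.$$

## Appendix C. Proof of Lemma 4.3

We take $\Theta=L^{C_0}$ with $C_0$ large. The other constants in this proof do not depend on $C_0$.

We use the following count twice. Suppose that, in a random graph on $k$ vertices, each given tree on $y$ vertices is present with probability at most $\xi^{y-1}$. By Cayley's formula, a component with at least $y$ vertices exists with probability at most

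$$\binom ky y^{y-2}\xi^{y-1}\le\mathrm ek(\mathrm ek\xi)^{y-1}. \tag{C.1}$$

*Statement (i).* Apply (C.1) with $k=n$, $y=\lceil L\rceil$ and $\xi=(2\rho h_s)^{d_s}\le1/(6n)$. The hypothesis follows by integrating out one leaf at a time. Over at most $2^p$ windows, the failure probability is at most $2^p\mathrm en2^{1-L}\le\delta/5$. Two points are within $q$ in some feature with probability at most $pn^2\rho q\le\delta/5$.

For (iii)–(v), we condition on the features of all points in window $s$, assuming that its clusters have at most $L$ points. The ranking is then fixed. The points remain independent, and the density bounds remain valid for the other features.

*Statements (ii) and (iv).* We use the matrix Chernoff bound [18, Theorem 1.1]. It concerns independent positive semidefinite matrices of order $D$ and norm at most $\varrho$ whose expected sum is at least $\mu I$. Their sum is at least $\mu I/2$, except with probability $D\mathrm e^{-\mu/(8\varrho)}$.

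For $f\in\mathcal V(m)$, the polynomial bound on cells gives $(Ef)_i^2\le CPm\|f\|^2$. Every $f_{s'}$ has mean zero with respect to Lebesgue measure. Conditioning on all features outside window $s'$ therefore gives $\operatorname{Var}(Ef)_i\ge\rho^{-d_{s'}}\|f_{s'}\|^2$, and hence $\operatorname{Var}(Ef)_i\gtrsim\|f\|^2$. If $f_s=0$, the same holds conditionally on window $s$. By independence and $\|u_{\mathcal C}\|=1$, we then have

$$\mathbb E\langle u_{\mathcal C},Ef\rangle^2\gtrsim\|f\|^2,\qquad\langle u_{\mathcal C},Ef\rangle^2\lesssim m\|f\|^2.$$

Apply the Chernoff bound to the $n$ quadratic forms $(Ef)_i^2$ with $m=n/\Theta$, and to the $k$ forms $\langle u_{\mathcal C},Ef\rangle^2$ with $m=k/\Theta$. Over all rankings and all $k$, the failure probability is at most $(nL)^C\exp(-\Theta/L^C)\le\delta/5$.

*Statement (iii).* The count is a sum of independent indicators with mean at most $\mu=\rho^{d_{s'}}Lk/m_{s',j}$. By the scalar Chernoff bound, it exceeds $6\mu+y$ with probability at most $2^{-y}$. For $j\le J_{s'}$, there are at most $(nL)^C$ cases, so a choice $y\lesssim1$ makes the total failure probability at most $\delta/5$. Cells of higher levels contain at most $L$ points by (i).

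*Statement (v).* Decreasing $k$ or $\eta$ only deletes edges and deletes or splits vertices, which preserves the claim. It thus suffices to take $\eta^{d_{s'}}=2/(\Theta k)$, with $k$ a power of two or the total number of clusters. This leaves $\lesssim1$ cases. Put $\xi=(2\rho\eta)^{d_{s'}}$, so that $|\mathcal A_k|\xi\le L^C/\Theta$.

Consider a cycle through $b\ge1$ components, where a double edge counts as $b=1$. Inside each component, the two points that are edges of the cycle are connected by a path of at least one step, with steps of length at most $\eta$ in window $s'$. These $b$ paths are disjoint. Each starts in the cluster in which the cyclically preceding path ends.

Given the numbers of steps, we have at most $|\mathcal A_k|$ choices for each non-initial point, and then at most $L$ choices for each initial point. Each step contributes a factor of at most $\xi$ to the probability. A cycle therefore exists with probability at most

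$$\sum_{b\ge1}\Big(L\sum_{y\ge1}(|\mathcal A_k|\xi)^y\Big)^b\le L^C/\Theta.$$

Finally, call two clusters adjacent if they contain points within distance $\eta$ in window $s'$. The bound (C.1) applies to this graph with $L^2\xi$ in place of $\xi$. A tree of $\mathcal G(k,s',\eta)$ thus contains more than $L$ clusters with probability at most $\mathrm en(L^C/\Theta)^{L-1}$. Otherwise, every tree has at most $L^2$ edges. For large $C_0$, the two failure probabilities sum to at most $\delta/5$ over all cases. Adding the five contributions of $\delta/5$ proves the lemma.

## References

[1] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, *Benign overfitting in linear regression*, Proc. Natl. Acad. Sci. USA, 117 (2020).

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, Proc. Allerton Conference, 2008.

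[3] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990).

[4] N. Doumèche, F. Bach, G. Biau, and C. Boyer, *Fast kernel methods: Sobolev, physics-informed, and additive models*, arXiv:2509.02649.

[5] N. Durrande, D. Ginsbourger, and O. Roustant, *Additive kernels for Gaussian process modeling*, arXiv:1103.4023.

[6] R. Furrer, M. G. Genton, and D. Nychka, *Covariance tapering for interpolation of large spatial datasets*, J. Comput. Graph. Statist., 15 (2006).

[7] E. Gilboa, Y. Saatçi, and J. P. Cunningham, *Scaling multidimensional inference for structured Gaussian processes*, arXiv:1209.4120.

[8] L. Greengard and J. Strain, *The fast Gauss transform*, SIAM J. Sci. Statist. Comput., 12 (1991).

[9] J. Mandel, *Balancing domain decomposition*, Comm. Numer. Methods Engrg., 9 (1993).

[10] R. Pagh and F. F. Rodler, *Cuckoo hashing*, J. Algorithms, 51 (2004).

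[11] A. Pandolfi, O. Papaspiliopoulos, and G. Zanella, *Conjugate gradient methods for high-dimensional GLMMs*, arXiv preprint, 2024.

[12] H. Sang and J. Z. Huang, *A full scale approximation of covariance functions for large spatial data sets*, J. R. Stat. Soc. Ser. B, 74 (2012).

[13] F. Schäfer, M. Katzfuss, and H. Owhadi, *Sparse Cholesky factorization by Kullback–Leibler minimization*, SIAM J. Sci. Comput., 43 (2021).

[14] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, 2007.

[15] C. J. Stone, *Additive regression and other nonparametric models*, Ann. Statist., 13 (1985).

[16] C. J. Stone, *The use of polynomial splines and their tensor products in multivariate function estimation*, Ann. Statist., 22 (1994).

[17] L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev., 56 (2014).

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

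[19] A. V. Vecchia, *Estimation and model identification for continuous spatial processes*, J. R. Stat. Soc. Ser. B, 50 (1988).

[20] T. Wagner, T. Xu, F. Nestler, Y. Xi, and M. Stoll, *Preconditioned additive Gaussian processes with Fourier acceleration*, arXiv:2504.00480.

[21] J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, and J. R. Gardner, *Preconditioning for scalable Gaussian process hyperparameter optimization*, arXiv:2107.00243.

[22] S. Zhao, T. Xu, H. Huang, E. Chow, and Y. Xi, *An adaptive factorized Nyström preconditioner for regularized kernel matrices*, arXiv:2304.05460.

[23] L. Zou, H. Chen, and L. Ding, *Representing additive Gaussian processes by sparse matrices*, arXiv:2305.00324.

[24] L. Zou and L. Ding, *Kernel Multigrid: Accelerate back-fitting via sparse Gaussian process regression*, arXiv:2403.13300.
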